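# Bernstein-Type Bounds with Exact Variance and Skewness for the Matrix Beta Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skorski showed that the beta distribution obeys a Bernstein inequality whose two constants are read off its second and third central moments. This work asks whether the same is true in higher rank: for the trace of a matrix beta variable, or the overlap of two random subspaces.

The answer depends on the field. For real subspaces, the moment generating function is dominated by that of the gamma law with the same first three moments for all but finitely many triples of dimensions, and exceptions do occur. For complex subspaces, the domination holds outside an explicit thin set, which contains infinitely many exceptions. The proof is a comparison argument for a tridiagonal differential system obtained from Hahn polynomials.

## 1 Introduction

### 1.1 Background

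The squared cosine of the angle between a random line and a subspace has a beta distribution. When the line is replaced by a second subspace, the corresponding quantity is the overlap $\operatorname{tr}(PQ)$ of the two orthogonal projections. It appears as Pillai's trace in multivariate statistics, as the conductance of a chaotic cavity, and in the chordal distance of Grassmannian codes [5, 13].

These cases share one model. Fix an integer $p\ge1$ and real numbers $\theta,q,n$ with $\theta>0$ and $p\le q\le n-p$. Let $X=(X_1,\dots,X_p)$ have the *Jacobi density* on $[0,1]^p$,

$$w(u)\propto\prod_{i=1}^p u_i^{\alpha-1}(1-u_i)^{\beta-1}\prod_{i<j}|u_i-u_j|^{2\theta},\tag{1}$$

where $\alpha=\theta(q-p+1)$ and $\beta=\theta(n-q-p+1)$. We study

$$T\triangleq X_1+\dots+X_p,\qquad Z\triangleq T-\frac{pq}{n}.$$

For $\theta=\frac12$ and $\theta=1$, the variable $T$ has the law of $\operatorname{tr}(PQ)$ for independent uniform subspaces of dimensions $p,q$ in $\mathbb R^n$ and $\mathbb C^n$, respectively [4, Chapter 3]. For $p=1$ we have $T\sim\mathsf{Beta}(\alpha,\beta)$.

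Our subject is the inequality

$$\log\mathbf E[e^{tZ}]\le\Psi(t)\triangleq-\frac v{c^2}\big(ct+\log(1-ct)\big)\qquad\text{for all real $t$ with } ct<1,\tag{2}$$

where $v=\mathbf{Var}[T]$ and $2cv=\mathbf E[Z^3]$, and $\Psi(t)=vt^2/2$ if $c=0$. The function $\Psi$ is the cumulant generating function of the centred, possibly reflected, gamma law with these moments. The two sides of (2) therefore agree up to $O(t^4)$.

For $p=1$, Skorski [16] proved (2) on the side of the heavier tail, using a recursion for central moments. We ask: *is this exactness an accident of rank one?*

### 1.2 Contribution

- **Optimal Bernstein inequality in every rank.** We prove (2), on both tails, under explicit conditions. They cover every real matrix beta law with bounded density, and all real or complex subspaces whose dimensions are neither equal nor complementary.
- **A transition at the complex case.** For $\theta<1$, inequality (2) holds for all $p,q$ once $n$ is large. For every $\theta\ge1$ this is false, and we characterize the symmetric laws for which (2) holds.
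- **A tridiagonal recursion for central moments.** It extends the recursion of [16] to every rank and determines the signs of all odd central moments.

### 1.3 Related Work

The following concentration bounds are the closest to ours.

- In rank one, the optimal sub-gaussian constant was found in [10] and the optimal Bernstein constants in [16]. Further tail bounds appear in [8]. These arguments use the scalar density or Kummer's function.
- For complex subspaces, Hayden, Leung and Winter [7, Lemma III.5] obtain the gamma tail bound with $v_0=pq/n^2$ and $c_0=1/n$ in place of $v$ and $c$. Since $v/v_0=(n-p)(n-q)/(n^2-1)$, this overshoots the variance by a factor of up to about $4$ for $p,q\le n/2$.
- Concentration of measure on Grassmannians [6] covers far more general functionals, but does not match their moments.
- For $\theta=1$ and $q=n/2=p+\frac12$, the variable $4Z$ is the trace of a Haar symplectic matrix. In this case (2) follows from the moment formula of Rains [14].

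The moments of $T$ have also been studied.

- Low cumulants and nonlinear cumulant recursions are known from quantum transport [11, 12, 15]. We claim no novelty for the values of $v$ and $c$.
- Davis [3] found a linear differential system for $\mathbf E[e^{tT}]$ in the real case. Forrester and Kumar [5] gave it for all $\theta$, together with a vector recursion for raw moments. Our Lemma 2 is a version of their system, derived by integration by parts in the manner of Aomoto [1]. We write it in the Hahn basis, where the classical comparison principle for cooperative systems can be applied with no loss in the first three moments.

### 1.4 Organization

Section 2 states the results and Section 3 collects the tools. The proofs are in Section 4, and Section 5 lists what remains open.

## 2 Results

### 2.1 Optimal Bernstein-Type Bounds

Define

$$v\triangleq\frac{pq(n-p)(n-q)}{n^2(n-1)(\theta n+1)},\qquad c\triangleq\frac{(n-2p)(n-2q)}{n(n-2)(\theta n+2)}.\tag{3}$$

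Throughout, an expression containing the factor $n-2q$ is read as $0$ when $n=2q$.

**Theorem 1 (Gamma Domination).** *Inequality (2) holds with the constants (3) under each of the following conditions:*

1. *$\theta\le1$ and $p+\frac12\le q\le n-p-\frac12$;*
2. *$\theta>0$ is arbitrary and $(n-2p)^2\ge5n$;*
3. *$\theta<1$ and $n\ge n_0(\theta)$, where $n_0$ does not depend on $p$ or $q$.*

**Corollary 1 (Bernstein's Inequality).** *Whenever (2) holds, for $\epsilon\ge0$ and $c_+=\max(c,0)$ we have*

$$\mathbf P\{Z\ge\epsilon\}\le\exp\left(-\frac v{c^2}\Big(\frac{c\epsilon}v-\log\big(1+\frac{c\epsilon}v\big)\Big)\right)\le\exp\left(-\frac{\epsilon^2}{2\left(v+\frac23c_+\epsilon\right)}\right).$$

*The middle term means $e^{-\epsilon^2/(2v)}$ if $c=0$, and $0$ if $c\epsilon\le-v$. The same bounds hold for $\mathbf P\{Z\le-\epsilon\}$ with $-c$ in place of $c$.*

*Remark 1 (Special Cases).* Every $\mathsf{Beta}(\alpha,\beta)$ law satisfies condition 1 with $p=1$ and $\theta$ small. The scale parameter in [16, Theorem 1] is our $2c$. A real $p\times p$ matrix beta law has bounded density exactly when $q,n-q\ge p+1$, so all such laws satisfy condition 1 too.

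The next result addresses the sharpness of the constants and of the conditions.

**Theorem 2 (Optimality).**

*(a) We have $\mathbf E[Z]=0$, $\mathbf E[Z^2]=v$ and $\mathbf E[Z^3]=2cv$. Hence (2) fails with any smaller $v$ and, for this $v$, with any other $c$.*

*(b) Let $p\ge2$ and $q=n/2$, so that (2) reads $\mathbf E[e^{tZ}]\le e^{vt^2/2}$. Then (2) implies*

$$\frac{n\big((n-2p)^2-1\big)}{(n-3)\,p\,(n-p)}\ge\frac{\theta-1}{\theta n+1}.\tag{4}$$

*For $\theta\ge1$, conditions (2) and (4) are equivalent.*

*(c) For $\theta=\frac12$, inequality (2) fails when $p=q=n/2\in\{2,3,4\}$.*

*Remark 2 (Sharpness of the Conditions).* For $\theta=1$, condition (4) says that $q\ge p+\frac12$. So the margin $\frac12$ in condition 1 cannot be reduced, and condition 3 does not extend to $\theta=1$. For $\theta>1$, condition (4) says that $(n-2p)^2\ge(\frac{\theta-1}{4\theta}+o(1))n$. So conditions 1 and 3 do not extend to any $\theta>1$, and condition 2 has the right order there.

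**Corollary 2 (Random Subspaces).** *Let $T=\operatorname{tr}(PQ)$ for independent uniform subspaces of dimensions $1\le p,q\le n-1$ in $\mathbb R^n$ or $\mathbb C^n$. Then (2) holds if $q\notin\{p,n-p\}$, and also if $(n-2p)^2\ge5n$. Moreover:*

- *over $\mathbb R$ it fails for only finitely many triples $(p,q,n)$, which include $(2,2,4)$, $(3,3,6)$ and $(4,4,8)$;*
- *over $\mathbb C$ it fails for every triple $(p,p,2p)$ with $p\ge2$.*

Indeed, exchanging the subspaces does not change $Z$, and passing to the complement of one of them changes the signs of $Z$ and $c$. We may thus assume $p\le q\le n-p$ and apply Theorems 1 and 2.

### 2.2 Recurrence for Central Moments

The following notation is used in the rest of the paper:

$$x\triangleq n-2p,\qquad y\triangleq n-2q,\qquad \ell_j\triangleq n+2-2j,\qquad\lambda_j\triangleq\theta j(n+1-j).$$

Note that $|y|\le x$, $\ell_1=n$ and $\ell_{p+1}=x$. For $1\le j\le p$ let

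$$F_j\triangleq\sqrt{\frac{(\ell_j^2-x^2)(\ell_j^2-y^2)}{\ell_j^2(\ell_j^2-1)}},\qquad a_j\triangleq\frac{\sqrt{j(n+2-j)}}4F_j,\qquad s_j\triangleq\frac{xy\,j(n+1-j)}{n\,\ell_j(\ell_j-2)},\tag{5}$$

and set $a_0=s_0=a_{p+1}=F_{p+1}=0$.

**Theorem 3 (Tridiagonal Recurrence).** *We have $\mathbf E[Z^d]=d!\,m_{d,0}$, where $m_{0,0}=1$, $m_{0,j}=0$ for $j\ge1$, and*

$$(d+\lambda_j)\,m_{d,j}=a_jm_{d-1,j-1}+s_jm_{d-1,j}+a_{j+1}m_{d-1,j+1}\qquad(d\ge1,\ 0\le j\le p).$$

For $p=1$, eliminating $m_{d,1}$ gives the recursion of [16]. In general, all coefficients are non-negative when $y\ge0$, and replacing $y$ by $-y$ only changes the signs of the $s_j$. This gives the following consequence.

**Corollary 3 (Skewness).** *Every odd central moment of $T$ of order at least $3$ has the sign of $n-2q$.*

### 2.3 Numerical Evaluation

The table compares the exponents $I$ in the bounds $e^{-I}$ from Corollary 1 (middle term) and from [7]. We take subspaces of $\mathbb C^{100}$ and $\epsilon=4\sqrt v$.

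| $(p,q)$ | Upper tail, this work | Upper tail, [7] | Lower tail, this work | Lower tail, [7] |
|---|---|---|---|---|
| $(5,10)$ | 6.23 | 5.12 | 11.56 | 10.87 |
| $(20,30)$ | 7.73 | 4.15 | 8.29 | 4.88 |
| $(45,50)$ | 8.00 | 2.14 | 8.00 | 2.27 |

Since $v<v_0$ and $c<c_0$, the improvement on the upper tail holds for every $\epsilon>0$. On the lower tail, the bound of [7] can be better for very large deviations.

## 3 Preliminaries

### 3.1 Hahn Polynomials

For a function $h$ on $\{0,\dots,p\}$ write $\Delta^\pm h(k)=h(k\pm1)-h(k)$ and

$$\mathcal Lh(k)\triangleq(p-k)(q-k)\Delta^+h(k)+k(n-p-q+k)\Delta^-h(k).$$

By [9, Section 9.5], the Hahn polynomials $Q_j(k)=Q_j(k;-q-1,q-n-1,p)$, $0\le j\le p$, satisfy $Q_0=1$ and, on $\{0,\dots,p\}$,

$$\mathcal LQ_j=-j(n+1-j)Q_j,\qquad kQ_j=-A_jQ_{j+1}+(A_j+C_j)Q_j-C_jQ_{j-1}.$$

Here $A_p=0$, and otherwise

$$A_j=\frac{(n+1-j)(p-j)(q-j)}{(n+1-2j)(n-2j)},\qquad C_j=\frac{j(n+1-p-j)(n+1-q-j)}{(n+2-2j)(n+1-2j)}.$$

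Substitution gives $A_{j-1}C_j=a_j^2$ and $A_j+C_j=pq/n+s_j$. Setting $h_j=(-1)^j\sqrt{A_0\cdots A_{j-1}/(C_1\cdots C_j)}\,Q_j$, we obtain the following.

**Lemma 1 (Hahn Basis).** *We have $h_0=1$, $\theta\mathcal Lh_j=-\lambda_jh_j$, and*

$$\Big(k-\frac{pq}n\Big)h_j=a_jh_{j-1}+s_jh_j+a_{j+1}h_{j+1}.$$

### 3.2 Properties of the Jacobi Trace

**Lemma 2 (Differential System).** *There are entire functions $g_0,\dots,g_p$, real on $\mathbb R$, such that $g_0(t)=\mathbf E[e^{tZ}]$, $g_j(0)=0$ for $j\ge1$, and*

$$g_j'=a_jg_{j-1}+\Big(s_j-\frac{\lambda_j}t\Big)g_j+a_{j+1}g_{j+1}.\tag{6}$$

This is proved in Section 4.1. Theorem 3 follows by taking $m_{d,j}$ to be the Taylor coefficients of $g_j$.

### 3.3 Cramér–Chernoff Method

If (2) holds, then $\mathbf P\{Z\ge\epsilon\}\le e^{\Psi(t)-t\epsilon}$ for every $t\ge0$ with $ct<1$; see [2]. The first bound of Corollary 1 follows by choosing $t=\epsilon/(v+c\epsilon)$, or by letting $t\to\infty$ if $c\epsilon\le-v$. The second follows because $u-\log(1+u)$ is at least $u^2/2$ for $-1<u\le0$, and at least $u^2/(2+4u/3)$ for $u\ge0$. Both inequalities are checked by differentiation.

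### 3.4 Elementary Inequalities

Let $b_j\triangleq\ell_j^{-2}-n^{-2}$ and $F_j^0\triangleq F_j\sqrt{1-\ell_j^{-2}}$.

**Lemma 3 (Decay of the Coefficients).** *For $1\le j\le p$:*

*(a) $F_1^0-F_j^0\ge x|y|\,b_j$;*

*(b) if $x\ge|y|+1$, then $F_1-F_j\ge x|y|\,b_j$;*

*(c) if $x\ge1$, then $F_1-F_j\ge|y|\sqrt{x^2-1}\;b_j$ and $F_1-F_j\ge\frac12(x^2-1)F_jb_j$.*

This is proved in Section 4.2.

## 4 Proofs

### 4.1 Proof of Lemma 2

Given $X=u$, let $Y_1,\dots,Y_p$ be independent Bernoulli variables with means $u_1,\dots,u_p$, and let $K=\sum_iY_i$. Write $\mathbf E_u$ for the conditional expectation.

For a function $h$, the polynomial $H(u)=\mathbf E_u[h(K)]$ is affine in each variable, and

$$(1-u_i)\partial_iH=\mathbf E_u[(1-Y_i)\Delta^+h(K)],\qquad-u_i\partial_iH=\mathbf E_u[Y_i\Delta^-h(K)],$$

$$u_i(1-u_i)\partial_iH=\mathbf E_u[(Y_i-u_i)h(K)].\tag{7}$$

For $i\ne j$ put $K'=K-Y_i-Y_j$, $U=\mathbf E_u[\Delta^+h(K')]$ and $V=\mathbf E_u[\Delta^+h(K'+1)]$. Then $\partial_iH=(1-u_j)U+u_jV$, and so

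$$\begin{aligned}\frac{u_i(1-u_i)\partial_iH-u_j(1-u_j)\partial_jH}{u_i-u_j}&=(1-u_i)(1-u_j)U-u_iu_jV\\&=\mathbf E_u\big[(1-Y_i)(1-Y_j)\Delta^+h(K)+Y_iY_j\Delta^-h(K)\big].\end{aligned}$$

Since $\partial_i^2H=0$, these identities give

$$\begin{aligned}\frac1w\sum_i\partial_i\big(w\,u_i(1-u_i)\partial_iH\big)&=\mathbf E_u\big[(p-K)(\alpha+\theta(p-K-1))\Delta^+h(K)\big]\\&\quad+\mathbf E_u\big[K(\beta+\theta(K-1))\Delta^-h(K)\big]\\&=\theta\,\mathbf E_u[\mathcal Lh(K)].\end{aligned}$$

The function $w\,u_i(1-u_i)$ is absolutely continuous in $u_i$ and vanishes at $u_i=0,1$. Its $u_i$-derivative is integrable on the cube, because $\alpha,\beta,\theta>0$. We may therefore multiply by $we^{tZ}$ and integrate by parts. By (7), this yields

$$\theta\,\mathbf E[e^{tZ}\mathcal Lh(K)]=t\,\mathbf E[e^{tZ}(T-K)h(K)].\tag{8}$$

Define $g_j(t)=\mathbf E[e^{tZ}h_j(K)]$. Write $Z=(T-K)+(K-pq/n)$ in $g_j'(t)=\mathbf E[Ze^{tZ}h_j(K)]$, and apply (8) and Lemma 1. This gives (6). At $t=0$, identity (8) gives $\lambda_jg_j(0)=0$, and $\lambda_j>0$ for $j\ge1$. ∎

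### 4.2 Proof of Lemma 3

On the interval $n^{-2}\le L\le\ell_j^{-2}$, whose length is $b_j$, define

$$F(L)=\sqrt{\frac{(1-x^2L)(1-y^2L)}{1-L}},\qquad e(z)=\frac z{\sqrt{1-z^2L}}.$$

The endpoint values of $F$ are $F_1$ and $F_j$. Moreover

$$-F'=\frac F2\big(e(x)^2+e(|y|)^2-e(1)^2\big),\qquad F\,e(x)\,e(|y|)\ge x|y|.$$

The function $e(z)/z$ is increasing, so $e$ is superadditive. If $x\ge|y|+1$, then $e(x)-e(|y|)\ge e(1)$. The bracket is then at least $2e(x)e(|y|)$, which proves (b).

If $x\ge1$, then $e(1)\le e(x)/x$, so the bracket is at least $(1-x^{-2})e(x)^2+e(|y|)^2$. This is at least $2\sqrt{1-x^{-2}}\,e(x)e(|y|)$, and also at least $x^2-1$. In particular $F\ge F_j$ on the interval, and (c) follows.

For (a), omit the denominator $1-L$. The term $e(1)^2$ disappears, and the bracket is again at least $2e(x)e(|y|)$. ∎

### 4.3 Proof of Theorem 1

The map $X_i\mapsto1-X_i$ replaces $(q,Z,c)$ by $(n-q,-Z,-c)$ and preserves each of the three conditions. It therefore suffices to consider $t>0$ with $ct<1$.

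The plan is to build a supersolution of (6) whose first coordinate is $e^\Psi$. Claim 1 expresses this through the ratios of consecutive coordinates. Claims 2 and 3 reduce the natural choice of ratios to an inequality that does not involve $t$. This settles conditions 1 and 2. For condition 3, the last $O(n^{3/4})$ ratios have to be chosen differently.

Put $\tau=t/(1-ct)$, so that

$$\Psi'=v\tau,\qquad\frac1t=\frac1\tau+c,\qquad\frac{\tau'}\tau=\frac{(1+c\tau)^2}\tau.\tag{9}$$

Define $\Lambda_j=j+\lambda_j$ and

$$\sigma_j\triangleq\tau\sqrt{\frac v{\Lambda_j}},\qquad f_j\triangleq\frac{a_j}{\sqrt{v\Lambda_j}},\qquad\delta_j\triangleq\frac{s_j-(\lambda_j+2j)c}{\sqrt{v\Lambda_j}}.$$

By (3) and (5), $v=a_1^2/\Lambda_1$ and $c=s_1/(\lambda_1+2)$. Thus $f_1=1$, $\delta_1=0$ and $f_{p+1}=0$.

**Claim 1 (Comparison).** *Let $1\le J\le p$. Let $\xi_1,\dots,\xi_p$ be positive, non-decreasing, locally Lipschitz functions of $t$, with $\xi_j=\sigma_j$ for $j\le J$. Suppose that for all $t$ and all $1\le j\le p$,*

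$$\frac{f_j}{\xi_j}+\sqrt{\frac{\Lambda_{j+1}}{\Lambda_j}}\,f_{j+1}\xi_{j+1}+\delta_j\le\sigma_j+\frac1{\sigma_j}-\frac{(j-J)_+(1+c\tau)^2}{\Lambda_j\sigma_j},\tag{10}$$

*where the second term is absent for $j=p$. Then $g_0\le e^\Psi$.*

*Proof.* Let $G_j=e^\Psi\xi_1\cdots\xi_j$. Then $G_0'=v\tau G_0=a_1G_1$. For $j\ge1$, the identities (9) and the monotonicity of the $\xi_i$ give, almost everywhere,

$$\frac{G_j'}{G_j}+\frac{\lambda_j}t\ge v\tau+\frac{\Lambda_j}\tau+(\lambda_j+2j)c-(j-J)_+\frac{(1+c\tau)^2}\tau.$$

Multiplying (10) by $\sqrt{v\Lambda_j}$ shows that the right side is at least $a_j/\xi_j+s_j+a_{j+1}\xi_{j+1}$. So $(G_j)$ satisfies (6) with "$\ge$".

Let $W=\sum_j(g_j-G_j)_+$. Since $a_j\ge0$ and $\lambda_j\ge0$, we have $W'\le CW$ almost everywhere, with $C$ independent of $t$. Also $W(0+)=0$ by Lemma 2. Gronwall's inequality gives $W=0$. ∎

Define positive numbers $\rho_j,\kappa_j$ and non-negative numbers $B_j$ by

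$$\frac1{\rho_j^2}=1+\frac{(1-\theta)(j-1)}{(\theta n+1)(n+2-j)},\quad\kappa_j^2=\frac{4j(n+1-j)^2}{n^2(n+2-j)},\quad B_j=\frac1{\ell_j(\ell_j-2)}-\frac1{n(n-2)}.\tag{11}$$

**Claim 2 (Coefficients).** *We have $f_j=\rho_jF_j/F_1$ and $\delta_j\le2\rho_j\kappa_j\,x|y|B_j/F_1$. If $y\le0$, then $\delta_j\le0$.*

*Proof.* From $v=a_1^2/\Lambda_1$ we get

$$\sqrt{v\Lambda_j}=\frac{\sqrt{j(n+2-j)}\,F_1}{4\rho_j},$$

which gives the formula for $f_j$. Next, for $y\neq0$,

$$s_j-(\lambda_j+2j)c=\frac{xyj}n\left[\frac{n+1-j}{\ell_j(\ell_j-2)}-\frac1{n-2}\cdot\frac{\theta(n+1-j)+2}{\theta n+2}\right].$$

The last fraction lies between $(n+1-j)/n$ and $1$, and $\ell_j\le n+1-j\le n$. So the bracket lies between $0$ and $(n+1-j)B_j$, and both bounds on $\delta_j$ follow. ∎

Call an index $j$ *good* if $f_j,f_{j+1}\le1$ and $\delta_j\le2\sqrt{(1-f_j)(1-f_{j+1})}$. For a good index, the arithmetic-geometric mean inequality gives

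$$\delta_j\le\frac{1-f_j}{\sigma_j}+(1-f_{j+1})\sigma_j.$$

Hence (10) holds at every good $j\le J$ for which $j=p$ or $\xi_{j+1}\le\sigma_{j+1}$. In particular, if all indices are good, then Claim 1 applies with $J=p$.

**Claim 3 (Criterion).** *Suppose that $F_1(1-f_j)\ge Mb_j$ and $F_1(1-f_{j+1})\ge M'b_{j+1}$ with $M,M'\ge0$. If $j=1$ or $y\le0$, then $j$ is good. Otherwise $j$ is good provided that*

$$MM'\,\Theta_j\ge\rho_j^2x^2y^2,\qquad\text{where}\quad\Theta_j\triangleq1+\frac{(\ell_j-2)^2-8}{4(j-1)(n-j)}.\tag{12}$$

*For $j=p$ and $x>0$, any $M'\in[0,x^2]$ may be used.*

*Proof.* If $j=1$ or $y\le0$, then $\delta_j\le0$. Otherwise, by Claim 2, it suffices to show that $b_jb_{j+1}\ge\Theta_j\kappa_j^2B_j^2$. With $\ell=\ell_j$ we have

$$b_j=\frac{4(j-1)(n+1-j)}{n^2\ell^2},\qquad b_{j+1}=\frac{4j(n-j)}{n^2(\ell-2)^2},\qquad B_j=\frac{4(j-1)(n-j)}{n(n-2)\ell(\ell-2)}.$$

Therefore

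$$\frac{b_jb_{j+1}}{\kappa_j^2B_j^2}=\frac{(n-2)^2}{4(j-1)(n-j)}\Big(1+\frac2{n+\ell}\Big).$$

This is at least $\Theta_j$, because $\frac{(n-2)^2}{n+\ell}\ge2(n-2)-(n+\ell)$ and $4(j-1)(n-j)=(n-1)^2-(\ell-1)^2$.

The last assertion follows from $f_{p+1}=0$ and $F_1\ge1-x^2/n^2=x^2b_{p+1}$. ∎

We now treat the three conditions in turn.

**Condition 1.** Here $\rho_j\le1$ and $x\ge|y|+1$. By Lemma 3(b) we may take $M=M'=x|y|$, so only the case $y>0$, $j\ge2$ needs checking.

If $j<p$, then $\ell_j-2\ge x+2\ge3$. So $\Theta_j\ge1$ and (12) holds.

If $j=p$, take $M'=x^2$ instead. We have $4(p-1)(n-p)\ge4(x+2)\ge x(8-x^2)$. Hence $\Theta_p\ge1-1/x\ge y/x$, and (12) holds again. Thus all indices are good.

**Condition 2.** If $p=1$, the only index is good. Let $p\ge2$. Then $x^2\ge5n\ge5x+20$, so $x^2>50$ and $n/(x^2-1)<1/4$.

For every $\theta>0$ and $i\le p$, formula (11) gives

$$\rho_i^2\le1+\frac{i-1}{(n+1)(n+1-i)}\le1+\frac1n,$$

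and consequently

$$\rho_i-1\le\frac{i-1}{2n(n+1-i)}=\frac n2\Big(\frac{\ell_i}{n+\ell_i}\Big)^2b_i.$$

Fix $j$ and put $r=(\ell_j-2)^2/n^2\le1$. Since $\ell_j(\ell_j-2)\ge2n$, we have $(\ell_i/(n+\ell_i))^2\le r$ for $j\le i\le p$. For such $i$, the second part of Lemma 3(c) gives $(\rho_i-1)F_i\le\frac r4(F_1-F_i)$. The first part then gives

$$F_1(1-f_i)\ge\Big(1-\frac r4\Big)(F_1-F_i)\ge\Big(1-\frac r4\Big)|y|\sqrt{x^2-1}\;b_i.$$

So we may take $M=M'=(1-r/4)|y|\sqrt{x^2-1}$.

Let $y>0$ and $j\ge2$. As $r\ge x^2/n^2\ge\max(5/n,25/x^2)$,

$$\frac{MM'}{\rho_j^2x^2y^2}\ge1-\frac r2-\frac1{x^2}-\frac1n\ge1-0.74\,r.$$

On the other hand, $4(j-1)(n-j)+(\ell_j-2)^2\le n^2$ and $(\ell_j-2)^2>50$, so

$$\frac1{\Theta_j}\le1-\frac{(\ell_j-2)^2-8}{n^2}\le1-0.84\,r.$$

This proves (12), and all indices are good.

**Condition 3.** Fix $\theta<1$. By the two previous cases we may assume that

$$x-|y|<1,\qquad x^2<5n.\tag{13}$$

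All asymptotic notation below refers to $n\to\infty$ and is uniform in $p,q,j,t$. By (13),

$$p=n/2-O(\sqrt n),\qquad F_1\to1,\qquad v\to\frac1{16\theta},\qquad c=O(n^{-2}).$$

*Choice of the ratios.* Set

$$N=\lceil n^{3/4}\rceil,\qquad J=p-2N,\qquad\eta=\frac{1-\theta}{8\theta n},\qquad\sigma=\min(1,\sigma_{J+1}),$$

and define $D$ and $\omega>0$ by $D=2\cosh\omega=(1+\eta)(\sigma+1/\sigma)$. Let

$$\xi_j=\begin{cases}\sigma_j,&j\le J,\\[6pt]\dfrac{\cosh((k-\frac12)\omega)}{\cosh((k+\frac12)\omega)}\quad\text{with }k=p-N+1-j,&J<j\le p-N,\\[12pt]\sqrt{\dfrac{(\ell_j-x)(\ell_j+|y|)(\ell_j-1)}{(\ell_j+x)(\ell_j-|y|)(\ell_j+1)}},&p-N<j\le p.\end{cases}$$

These functions are positive and locally Lipschitz. They are non-decreasing in $t$, because $\omega$ is non-increasing in $t$ and the middle expression decreases in $\omega$. The last expression is constant in $t$ and at most $1$.

*The indices $j\le J$.* For $i\le J+1$ we have $\ell_i\ge4N$. Hence, for large $n$,

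$$\Big(\frac{F_i/F_1}{F_i^0/F_1^0}\Big)^2=1+\frac{4(i-1)(n+1-i)}{n^2(\ell_i^2-1)}\le1+\frac{(1-\theta)(i-1)}{(n+1)^2}\le\frac1{\rho_i^2}.$$

So $f_i\le F_i^0/F_1^0$. By Lemma 3(a) and $F_1\ge F_1^0$, we may take $M=M'=x|y|$ in Claim 3. Since $\Theta_j\ge1\ge\rho_j$ for $2\le j\le J$, every $j\le J$ is good.

It remains to check that $\xi_{J+1}\le\sigma_{J+1}$. The definition of $\omega$ gives $e^\omega\ge(1+\eta)/\sigma$ and, for large $n$, $\omega\ge\sqrt\eta$. As $N\sqrt\eta$ has order $n^{1/4}$, for large $n$ we obtain

$$\xi_{J+1}\le e^{-\omega}\big(1+e^{-(2N-1)\omega}\big)\le e^{-\omega}(1+\eta)\le\sigma\le\sigma_{J+1}.$$

Thus (10) holds for $j\le J$.

*The indices $j>J$.* We first show that

$$S_j\triangleq\frac{F_j}{\xi_j}+F_{j+1}\xi_{j+1}+2x|y|B_j\le\big(1+o(1/n)\big)F_1D.\tag{14}$$

Suppose that $J<j\le p-N$, so that $\ell_{j+1}\ge2N$. Put $b=x|y|b_j=O(n^{-1/2})$. Since $F_{j+1}^0\le F_j^0$, Lemma 3(a) gives

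$$F_j,\,F_{j+1}\le F_1-b+O(n^{-3/2}).$$

By (13) we also have $x|y|B_j\le b+O(n^{-5/4})$. The addition formula for $\cosh$ gives $1/\xi_j+\xi_{j+1}\le D$; for $j=p-N$ we use $\xi_{j+1}\le1$ here. Hence

$$S_j\le\big(F_1-b+o(1/n)\big)D+2b+o(1/n),$$

and (14) follows because $D\ge2$.

Suppose now that $j>p-N$, and write $\ell=\ell_j$. The choice of $\xi_j$ gives the exact identity

$$S_j=\frac{(\ell+x)(\ell-|y|)}{\ell(\ell-1)}+\frac{(\ell-2-x)(\ell-2+|y|)}{(\ell-2)(\ell-1)}+2x|y|B_j=2-\frac{2x|y|}{n(n-2)},$$

where the second fraction is read as $0$ for $j=p$. By (13),

$$\Big(1-\frac{x|y|}{n^2}\Big)^2=(F_1^0)^2+\frac{(x-|y|)^2}{n^2}\le F_1^2+\frac1{n^2}.$$

So $S_j\le2F_1(1+O(n^{-2}))$, and (14) holds in this range too.

We can now verify (10) for $j>J$. Here $j=n/2-O(n^{3/4})$, so

$$\rho_j=1-4\eta+o(1/n),\qquad\frac{\Lambda_{j+1}}{\Lambda_j}=1+\frac{1+\theta(n-2j)}{\Lambda_j}=1+o(1/n),$$

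$$\kappa_j^2=\frac{4j}{n^2}\Big(n-j+\frac1{n+2-j}\Big)\le1+\frac4{n^2}.$$

The numbers $\sigma_j$ decrease in $j$, and hence $\sigma+1/\sigma\le\sigma_j+1/\sigma_j$. By Claim 2 and (14), the left side of (10) is, for large $n$, at most

$$\big(1-4\eta+o(1/n)\big)D\le(1-2\eta)\Big(\sigma_j+\frac1{\sigma_j}\Big).$$

Finally, $|c|\tau=|c|\sqrt{\Lambda_j/v}\,\sigma_j\le\sigma_j$ for large $n$. So the term subtracted in (10) is at most

$$\frac{4N}{\Lambda_j}\Big(\sigma_j+\frac1{\sigma_j}\Big)=o(1/n)\Big(\sigma_j+\frac1{\sigma_j}\Big).$$

Thus (10) holds for all $j$ once $n\ge n_0(\theta)$, and Claim 1 completes the proof. ∎

### 4.4 Proof of Theorem 2

Theorem 3 gives

$$m_{1,0}=0,\qquad m_{2,0}=\frac{a_1^2}{2(1+\lambda_1)}=\frac v2,\qquad m_{3,0}=\frac{a_1^2s_1}{3(1+\lambda_1)(2+\lambda_1)}=\frac{cv}3.$$

Since $\Psi(t)=vt^2/2+cvt^3/3+O(t^4)$, this proves (a).

Now let $y=0$, so that $c=0$ and all $s_j$ vanish. Suppose that $k\le p$ is the first index with $f_k\ne1$. We show that (2) fails if $f_k>1$.

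By Theorem 3, the numbers $m_{d,0}$ with $d<2k$ involve only $a_1,\dots,a_{k-1}$. The number $m_{2k,0}$ involves only $a_1,\dots,a_k$ and is strictly increasing in $a_k$. If each $a_j$ in (6) is replaced by $\sqrt{v\Lambda_j}$, then the functions $e^{vt^2/2}\sigma_1\cdots\sigma_j$ solve the equations with $j\le k$. It follows that

$$\mathbf E[e^{tZ}]-e^{vt^2/2}=\gamma t^{2k}+O(t^{2k+2}),$$

where $\gamma$ has the sign of $f_k-1$. This proves the assertion.

For $y=0$ we have

$$1-\frac{F_j^2}{F_1^2}=\frac{(x^2-1)(n^2-\ell_j^2)}{(\ell_j^2-1)(n^2-x^2)}.$$

By (11), for $2\le j\le p$ the inequality $f_j\le1$ is therefore equivalent to

$$\frac{x^2-1}{n^2-x^2}\cdot\frac{n+\ell_j}{\ell_j+1}\cdot\frac{n+\ell_j+2}{\ell_j-1}\ge\frac{\theta-1}{\theta n+1},\tag{15}$$

with equality exactly when $f_j=1$. For $j=2$ this is (4), so (4) is necessary.

If $\theta\ge1$, then (4) forces $x\ge1$, and the left side of (15) is non-decreasing in $j$. Hence $f_j\le1$ for all $j$. As every $\delta_j$ is zero, all indices are good. Claim 1 and the symmetry of $Z$ give (2), which proves (b).

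For (c), take $\theta=\frac12$ and $x=0$. Then (4) reduces to $n\ge8$, so (2) fails for $n=4$ and $n=6$. For $n=8$ we have $f_2=1$, while (15) with $j=3$ would read $-\frac7{40}\ge-\frac1{10}$. This is false, so $f_3>1$ and (2) fails. ∎

## 5 Conclusion

The exact Bernstein constants of the beta distribution persist for matrix beta traces of every rank. For real and complex subspaces, they can fail only when the dimensions are equal or complementary and close to $n/2$. This happens finitely often over $\mathbb R$ and infinitely often over $\mathbb C$.

We have not computed $n_0(\frac12)$, so the three real exceptions found here may not be the full list. For $\theta\ge1$, the asymmetric cases not covered by Theorem 1 also remain open.
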